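\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bstheta}{{\boldsymbol\theta}}
\newcommand{\bsgamma}{{\boldsymbol\gamma}}
\newcommand{\bsxi}{{\boldsymbol\xi}}
\newcommand{\bsh}{{\boldsymbol h}}
\newcommand{\bst}{{\boldsymbol t}}
\newcommand{\bsx}{{\boldsymbol x}}
\newcommand{\bsy}{{\boldsymbol y}}
\newcommand{\bsz}{{\boldsymbol z}}
\newcommand{\setu}{{\mathfrak u}}
\newcommand{\setv}{{\mathfrak v}}
\newcommand{\sh}{{\boldsymbol\Delta}}
\newcommand{\Wout}{{\mathcal W_{k,\bsgamma_1}}}
\newcommand{\Win}{{\mathcal W_{s,\bsgamma_2}}}
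\newcommand{\rd}{\,{\rm d}}
\newcommand{\e}{{\rm e}}

\title{A short proof of the sparse tensor quasi-Monte Carlo rate\\
for Bayesian design of experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the computation of the expected information gain in Bayesian
optimal experimental design. Kaarnioja and Schillings showed that a sparse tensor
product of randomly shifted lattice rules approximates the underlying double
integral with almost first order, uniformly in the parameter dimension, when the
forward model is Gevrey regular. We give a short proof of their theorem. A
submultiplicative norm bounds the parametric derivatives of the likelihood. Letting
the data be complex then reduces the treatment of the logarithm to a scalar
Lipschitz estimate, so that no mixed regularity analysis is needed. The proof also
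shows that the level offset, which grows with the accuracy in the original
analysis, can be set to zero.
\end{abstract}

\section{Introduction}

In Bayesian optimal experimental design, a measurement configuration is judged by
how much its data are expected to reveal about an unknown parameter. This expected
information gain is a double integral over parameters and data, with a logarithm
between the two integrations. For models governed by partial differential equations
(PDEs), the parameter dimension $s$ is large and every sample is expensive.

Kaarnioja and Schillings~\cite{KS} approximate the double integral by a sparse
tensor product of two families of quasi-Monte Carlo (QMC) rules. Their main
result~\cite[Theorem~8.3 and Corollary~8.4]{KS} bounds the root-mean-square error
at level $L$ by
\[
C\,(2^L)^{-1+\delta}(L+1),
\]
where $\delta>0$ is arbitrary and $C$ does not depend on $s$, provided that the
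inner rules start from a suitable level $\ell_0$. We prove this result, for every
$\ell_0\ge0$, from the Leibniz rule, Cauchy's integral formula, and the standard
error bound for a single lattice rule.

\subsection{Literature overview}

Sparse tensor products of two families of approximations are analyzed in~\cite{GH},
and Gilch, Griebel, and Oettershagen~\cite{GGO} applied them to integrals separated
by a nonlinear function. The estimator considered here is that of~\cite{KS}, and
the telescoping identity~\eqref{eq:telescope} is also the first step of the error
analysis there. The proof in~\cite{KS} rests on derivative bounds in the parameter,
in the data, and in both together. These come from Fa\`a di Bruno recursions, with
the help of Cram\'er's inequality, Lah and Stirling numbers, and two hypergeometric
identities. The logarithm is then linearized, and the offset $\ell_0$ is chosen to
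control the remainder. We know of no other proof of the theorem.

Subsequent work has addressed different estimators. Bartuska et al.\ study
multilevel~\cite{BCEKT} and median~\cite{BLT} QMC methods for nested integrals.
Chen et al.~\cite{CHHS} replace the evidence by a Gaussian mixture built on QMC
nodes and estimate its entropy by sampling. They refer to the bounds of~\cite{KS}
for independence of the dimension.

The tools we use are classical. The norm in Lemma~\ref{lem:param} is a weighted
multivariate version of the norm of the Dales--Davie algebras~\cite{DD}; for
compositions of Gevrey maps in uncertainty quantification, see also~\cite{HSS}.
Holomorphic extension in the \emph{parameter} is a standard technique for
parametric PDEs and Bayesian inversion~\cite{CDS,SS}. A Gevrey regular model need
not have such an extension, and we extend in the \emph{data} instead. The form of
the weights and the summation in Corollary~\ref{cor:dim} go back to Kuo, Schwab,
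and Sloan~\cite{KSS}; see~\cite{CL} for the Gevrey case.

\subsection{Outline of the paper}

Our contributions are the following.
\begin{itemize}
\item We obtain the parametric regularity of the likelihood from the inequality
$\|\e^F\|_*\le\e^{\|F\|_*}$ for a suitable norm, without any recursion.
\item We observe that, for complex data close to the real domain, all averages of
the likelihood lie in one compact convex subset of the right half-plane. This
replaces the mixed regularity analysis, the outer regularity analysis, and the
linearization of the logarithm.
\item We deduce the dimension-independent rate without an offset, so that it is
attained with $\mathcal O((L+1)2^L)$ evaluations of the integrand.
\end{itemize}

Sections~\ref{sec:problem}--\ref{sec:model} describe the problem, the cubature
rules, and the assumptions. The proof occupies
Sections~\ref{sec:reg}--\ref{sec:stp}, and the main result is
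Theorem~\ref{thm:main} together with Corollary~\ref{cor:dim}.
Section~\ref{sec:conclusions} concludes. Appendix~\ref{sec:general}, which the main
result does not use, recovers the intermediate bound~\cite[Theorem~8.2]{KS} for
integrands of finite smoothness.

\subsection{Notations and preliminaries}

We write $\{1:d\}:=\{1,\dots,d\}$ and
$\partial_\setu:=\prod_{j\in\setu}\partial/\partial x_j$ for
$\setu\subseteq\{1:d\}$. The Euclidean norm on $\mathbb C^k$ is $\|\cdot\|$. For a
random variable $X$ we set $\|X\|_\sh:=(\mathbb E|X|^2)^{1/2}$, the expectation
being over all random shifts. Throughout, $g(x):=x\log x$ for
$\operatorname{Re}x>0$, with the principal branch of the logarithm.

\section{Problem setting}\label{sec:problem}

Let the parameter $\bstheta$ be uniformly distributed on
$\Theta_s:=[-\frac12,\frac12]^s$. For a design $\bsxi\in\Xi$, the data are
$G_s(\bstheta,\bsxi)\in\mathbb R^k$ plus independent centered Gaussian noise with
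positive definite covariance $\Gamma$. We fix $\bsxi$ and abbreviate
$G:=G_s(\cdot,\bsxi)$. With
\[
\varphi(\bsz):=C_{k,\Gamma}\,\e^{-\frac12\bsz^{\rm T}\Gamma^{-1}\bsz},\qquad
C_{k,\Gamma}:=\det(2\pi\Gamma)^{-1/2},
\]
the likelihood and the evidence are
\[
f(\bstheta,\bsz):=\varphi(\bsz-G(\bstheta)),\qquad
Z(\bsz):=\int_{\Theta_s}f(\bstheta,\bsz)\rd\bstheta.
\]
We use these formulas for all $\bsz\in\mathbb C^k$; they contain no complex
conjugation. The expected information gain equals
$\log C_{k,\Gamma}-\frac k2-\int_{\mathbb R^k}g(Z(\bsy))\rd\bsy$. As in~\cite{KS},
we fix a cutoff $K>0$ and approximate
\[
\mathcal I_K:=\int_Yg(Z(\bsy))\rd\bsy,\qquad Y:=[-K,K]^k.
\]

\section{Quasi-Monte Carlo integration}\label{sec:qmc}

A randomly shifted lattice rule for $IF:=\int_{[0,1]^d}F(\bsx)\rd\bsx$ has the form
$QF:=\frac1n\sum_{i=1}^nF(\{i\boldsymbol a/n+\sh\})$. Here
$\boldsymbol a\in\mathbb Z^d$ is the generating vector, $\sh$ is uniform on
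$[0,1]^d$, and the braces take fractional parts. Given positive weights
$\bsgamma=(\gamma_\setu)$, the unanchored Sobolev space $\mathcal W_{d,\bsgamma}$
has the norm
\begin{equation}\label{eq:norm}
\|F\|_{\mathcal W_{d,\bsgamma}}^2:=\sum_{\setu\subseteq\{1:d\}}\frac1{\gamma_\setu}
\int\Big|\int\partial_\setu F\rd\bsx_{-\setu}\Big|^2\rd\bsx_\setu
\le\sum_{\setu\subseteq\{1:d\}}\frac1{\gamma_\setu}\int|\partial_\setu F|^2\rd\bsx,
\end{equation}
where all integrals are over unit cubes and $\bsx_{-\setu}$ collects the variables
outside $\setu$. Component-by-component (CBC) constructions come with the following
guarantee.

\begin{lemma}[{\cite[Theorem~5.1]{KN}}]\label{lem:cbc}
For $n=2^m$, $m\ge0$, and positive weights $\bsgamma$, the CBC algorithm yields a
generating vector such that, for all $\lambda\in(\frac12,1]$ and
$F\in\mathcal W_{d,\bsgamma}$,
\[
\|IF-QF\|_\sh\le\Big(\frac2n\sum_{\varnothing\ne\setu\subseteq\{1:d\}}
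\gamma_\setu^\lambda\varrho(\lambda)^{|\setu|}\Big)^{1/(2\lambda)}
\|F\|_{\mathcal W_{d,\bsgamma}},\qquad
\varrho(\lambda):=\frac{2\zeta(2\lambda)}{(2\pi^2)^\lambda},
\]
where $\zeta$ is the Riemann zeta function.
\end{lemma}

Let $I^{(1)}$ and $I^{(2)}$ denote integration over $Y$ and $\Theta_s$. Let
$Q^{(1)}_\ell$ and $Q^{(2)}_\ell$, $\ell\ge0$, be randomly shifted lattice rules
with $2^\ell$ points, carried over to these cubes by the affine change of
variables. We call them the outer and inner rules. Sobolev norms are taken after
pulling back to the unit cube. The outer shifts are independent of the inner ones.
Within each family, the levels may or may not share a shift or a generating vector.
Following~\cite{KS}, we suppose that
\begin{align}
\|(I^{(1)}-Q^{(1)}_\ell)F\|_\sh&\le C_12^{-\delta_1\ell}\|F\|_\Wout,\label{eq:Q1}\\
\|(I^{(2)}-Q^{(2)}_\ell)F\|_\sh&\le C_22^{-\delta_2\ell}\|F\|_\Win\label{eq:Q2}
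\end{align}
for all $\ell\ge0$ and all $F$ in the respective spaces, with
$\delta_1,\delta_2>0$. By Lemma~\ref{lem:cbc} with $\lambda=1/(2-2\delta)$, CBC
rules achieve $\delta_1=\delta_2=1-\delta$ for any $\delta\in(0,\frac12)$.

Both bounds extend to complex-valued $F$, by adding the squared bounds for the real
and imaginary parts. We set $Q^{(1)}_{-1}:=0$. Since
$|I^{(1)}F|\le(2K)^k\gamma_{1,\varnothing}^{1/2}\|F\|_\Wout$, we may enlarge $C_1$
so that~\eqref{eq:Q1} also holds for $\ell=-1$.

\section{Model problem}\label{sec:model}

The following conditions are contained in~\cite[Assumption~4.1]{KS}, where the
derivative bound is imposed for all multi-indices. They are in force in
Sections~\ref{sec:reg}--\ref{sec:stp}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{A1} There are $C_G\ge1$, $\beta\ge1$, $p\in(0,1)$, and a nonnegative
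sequence $(b_j)_{j\ge1}\in\ell^p$, none depending on $s$ or $\bsxi$, such that $G$
has continuous derivatives satisfying
\[
\|\partial_\setu G(\bstheta)\|\le C_G(|\setu|!)^\beta\prod_{j\in\setu}b_j
\qquad\text{for all }\bstheta\in\Theta_s,\ \setu\subseteq\{1:s\}.
\]
\item\label{A2} The eigenvalues of $\Gamma$ are at least $\mu_{\min}>0$.
\end{enumerate}
\end{assumption}

Replacing any vanishing $b_j$ by $2^{-j}$, we may assume that all $b_j$ are
positive. We put
\[
w_\setu:=(|\setu|!)^\beta\prod_{j\in\setu}(2b_j),\qquad
S:=\Big(\sum_{\setu\subseteq\{1:s\}}\frac{w_\setu^2}{\gamma_{2,\setu}}\Big)^{1/2}.
\]
The symbol $\lesssim$ hides a factor that depends only on $k,K,\Gamma,C_G$ and on
the data $C_1,\delta_1,\bsgamma_1$ of the outer rules. In particular, this factor
does not depend on $s$, on $\bsxi$, or on any level.

\section{Parametric regularity}\label{sec:reg}

We need one fact about each argument of the likelihood.

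\subsection{Parametric regularity of the inner integrand}

\begin{lemma}\label{lem:param}
For all $\bsz\in\mathbb C^k$, $\bstheta\in\Theta_s$, and $\setu\subseteq\{1:s\}$,
the derivatives with respect to $\bstheta$ satisfy
\[
|\partial_\setu f(\bstheta,\bsz)|\le
C_{k,\Gamma}\exp\Big(\frac{k(\|\bsz\|+2C_G)^2}{2\mu_{\min}}\Big)\,w_\setu.
\]
\end{lemma}

\begin{proof}
For $F\colon\Theta_s\to\mathbb C$ with continuous derivatives $\partial_\setu F$,
define
\[
[F]_r:=\max_{|\setu|=r}\,\sup_{\Theta_s}\frac{|\partial_\setu F|}{w_\setu},\qquad
\|F\|_*:=\sum_{r=0}^s[F]_r.
\]
A set $\setu$ of size $r$ has $\binom rj$ subsets $\setv$ of size $j$, and each of
them satisfies
$w_\setv w_{\setu\setminus\setv}=\binom rj^{-\beta}w_\setu\le\binom rj^{-1}w_\setu$.
The Leibniz rule
$\partial_\setu(FH)=\sum_{\setv\subseteq\setu}\partial_\setv F\,
\partial_{\setu\setminus\setv}H$ therefore gives
\[
[FH]_r\le\sum_{j=0}^r[F]_j[H]_{r-j},\qquad\text{hence}\qquad
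\|FH\|_*\le\|F\|_*\|H\|_*.
\]
It follows that the series $\sum_nF^n/n!$ converges uniformly together with its
termwise derivatives $\partial_\setu$, and that $\|\e^F\|_*\le\e^{\|F\|_*}$.

Now $f(\cdot,\bsz)=C_{k,\Gamma}\exp(-\frac12\sum_{i=1}^kX_i^2)$, where the $X_i$
are the components of $\Gamma^{-1/2}(\bsz-G)$. By~\ref{A1} and~\ref{A2},
\[
\|X_i\|_*\le\mu_{\min}^{-1/2}\Big(\|\bsz\|+C_G\sum_{r\ge0}2^{-r}\Big)
=\mu_{\min}^{-1/2}(\|\bsz\|+2C_G).
\]
The claim follows from
$\|f(\cdot,\bsz)\|_*\le C_{k,\Gamma}\exp(\frac12\sum_i\|X_i\|_*^2)$ and
$|\partial_\setu F|\le\|F\|_*w_\setu$.
\end{proof}

\subsection{Holomorphy of the outer integrand}

Let $Z_m(\bsz):=Q^{(2)}_mf(\cdot,\bsz)$ be the approximate evidence at level $m$.
For $B\subset\mathbb R^k$, let
$B_\tau:=\{\bsy+\bsz:\bsy\in B,\ \bsz\in\mathbb C^k,\ \max_j|z_j|\le\tau\}$.

\begin{lemma}\label{lem:holo}
There is $\tau>0$, depending only on $k,K,\Gamma,C_G$, such that for every $m\ge0$
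and every shift, $g(Z)$ and $g(Z_m)$ are holomorphic in a neighborhood of $Y_\tau$
and
\[
|g(Z)|\lesssim1,\qquad|g(Z)-g(Z_m)|\lesssim|Z-Z_m|\qquad\text{on }Y_\tau.
\]
\end{lemma}

\begin{proof}
The cube $B:=[-K-C_G,K+C_G]^k$ contains $\bsy-G(\bstheta)$ for all $\bsy\in Y$ and
$\bstheta\in\Theta_s$. The function $\varphi$ is continuous on $\mathbb C^k$ and
positive on the compact set $B$, so $\operatorname{Re}\varphi>0$ on $B_\tau$ for
some $\tau>0$. The convex hull $D$ of $\varphi(B_\tau)$ is then a compact subset of
the open right half-plane, and it depends only on $k,K,\Gamma,C_G$.

The functions $Z$ and $Z_m$ are averages of translates of $\varphi$ by vectors of
norm at most $C_G$. They are therefore entire and map $Y_\tau$ into $D$. Finally,
$g$ is holomorphic on the right half-plane, hence bounded and Lipschitz on the
compact convex set $D$.
\end{proof}

We keep this $\tau$ from now on.

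\section{QMC error for the single integrals}\label{sec:single}

We first bound the inner error at each complex data point separately.

\begin{lemma}\label{lem:inner}
For all $m\ge0$ and $\bsz\in Y_\tau$,
\[
\|g(Z(\bsz))-g(Z_m(\bsz))\|_\sh\lesssim C_2S\,2^{-\delta_2m}.
\]
\end{lemma}

\begin{proof}
Since $Y_\tau$ is bounded, Lemma~\ref{lem:param} and~\eqref{eq:norm} give
$\|f(\cdot,\bsz)\|_\Win\lesssim S$. Thus
$\|Z(\bsz)-Z_m(\bsz)\|_\sh\lesssim C_2S\,2^{-\delta_2m}$ by~\eqref{eq:Q2}. Now
apply Lemma~\ref{lem:holo}.
\end{proof}

For holomorphic integrands, pointwise bounds of this kind suffice for the outer
rule.

\begin{lemma}\label{lem:outer}
Let $F$ be a measurable random function that depends only on the inner shifts and
is, for each value of these, holomorphic in a neighborhood of $Y_\tau$. Then, for
all $\ell\ge-1$,
\[
\|(I^{(1)}-Q^{(1)}_\ell)F\|_\sh\lesssim
2^{-\delta_1\ell}\sup_{\bsz\in Y_\tau}\|F(\bsz)\|_\sh.
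\]
\end{lemma}

\begin{proof}
Denote the supremum by $A$. For $\bsy\in Y$ and $\setv\subseteq\{1:k\}$, Cauchy's
formula reads
\[
\partial_\setv F(\bsy)=\tau^{-|\setv|}\int_{[0,1]^k}
F\big(\bsy+\tau(\e^{2\pi{\rm i}t_j})_{j=1}^k\big)
\prod_{j\in\setv}\e^{-2\pi{\rm i}t_j}\rd\bst.
\]
By Minkowski's inequality, $\|\partial_\setv F(\bsy)\|_\sh\le\tau^{-|\setv|}A$.
Taking the expectation in~\eqref{eq:norm} yields
\[
\mathbb E\|F\|_\Wout^2\le
A^2\sum_{\setv\subseteq\{1:k\}}\frac{(2K/\tau)^{2|\setv|}}{\gamma_{1,\setv}}
\lesssim A^2.
\]
By independence, we may apply~\eqref{eq:Q1} with the inner shifts held fixed.
Squaring and averaging over the inner shifts completes the proof.
\end{proof}

\section{Sparse tensor product cubature for the double integral}\label{sec:stp}

Fix $\sigma>0$ and an offset $\ell_0\in\mathbb N_0$. Let
$\Delta^{(1)}_\ell:=Q^{(1)}_\ell-Q^{(1)}_{\ell-1}$ for $\ell\ge0$. Further, let
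$\Delta^{(2)}_0f:=g(Z_{\ell_0})$ and
$\Delta^{(2)}_\ell f:=g(Z_{\ell_0+\ell})-g(Z_{\ell_0+\ell-1})$ for $\ell\ge1$. The
estimator of~\cite{KS} at level $L\in\mathbb N_0$ is
\begin{equation}\label{eq:estimator}
\mathcal Q_{L,\sigma}:=\sum_{\sigma\ell_1+\ell_2/\sigma\le L}
\Delta^{(1)}_{\ell_1}\Delta^{(2)}_{\ell_2}f
=\sum_{\ell=0}^J\Delta^{(1)}_\ell g(Z_{m_\ell}),
\end{equation}
where the second form results from summing over $\ell_2$, with
\begin{equation}\label{eq:levels}
J=\lfloor L/\sigma\rfloor,\qquad m_\ell=\ell_0+\lfloor\sigma L-\sigma^2\ell\rfloor.
\end{equation}
We begin with a bound for an arbitrary choice of levels.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} and~\eqref{eq:Q1}--\eqref{eq:Q2} hold. Then, for all
$J,m_0,\dots,m_J\in\mathbb N_0$,
\[
\Big\|\mathcal I_K-\sum_{\ell=0}^J\Delta^{(1)}_\ell g(Z_{m_\ell})\Big\|_\sh
\lesssim2^{-\delta_1J}+C_2S\sum_{\ell=0}^J2^{-\delta_1\ell-\delta_2m_\ell}.
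\]
\end{theorem}

\begin{proof}
Since $Q^{(1)}_J=\sum_{\ell=0}^J\Delta^{(1)}_\ell$, the error equals
\begin{equation}\label{eq:telescope}
(I^{(1)}-Q^{(1)}_J)g(Z)+\sum_{\ell=0}^J\Delta^{(1)}_\ell\big(g(Z)-g(Z_{m_\ell})\big).
\end{equation}
The first term has norm $\lesssim2^{-\delta_1J}$ by Lemmata~\ref{lem:holo}
and~\ref{lem:outer}. In the sum, write
$\Delta^{(1)}_\ell=(I^{(1)}-Q^{(1)}_{\ell-1})-(I^{(1)}-Q^{(1)}_\ell)$. By
Lemmata~\ref{lem:outer} and~\ref{lem:inner}, the summand with index $\ell$ has norm
$\lesssim2^{-\delta_1\ell}\,C_2S\,2^{-\delta_2m_\ell}$.
\end{proof}

The next two statements are Theorem~8.3 and Corollary~8.4 of~\cite{KS}, with the
condition on the offset removed.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\delta\in(0,\frac12)$. Suppose that the
rules satisfy \eqref{eq:Q1}--\eqref{eq:Q2} with $\delta_1=\delta_2=1-\delta$, as
CBC rules do. Then, for all $L\ge0$ and all $\ell_0\ge0$,
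\[
\|\mathcal I_K-\mathcal Q_{L,1}\|_\sh\le C\,(2^L)^{-1+\delta}(L+1),
\]
where $C\lesssim1+C_2S$ does not depend on $L$, $\ell_0$, or $\bsxi$.
\end{theorem}

\begin{proof}
For $\sigma=1$ we have $J=L$ and $\ell+m_\ell\ge L$. Each of the $L+1$ terms of the
sum in Theorem~\ref{thm:general} is thus at most $2^{-(1-\delta)L}$.
\end{proof}

\begin{corollary}\label{cor:dim}
Suppose in addition that $p\le\min\{\frac23,\frac1\beta\}$ and $p\ne\frac1\beta$,
and put $\lambda:=1/(2-2\delta)$. Let the inner rules be constructed by the CBC
algorithm with the weights
\begin{equation}\label{eq:weights}
\gamma_{2,\setu}=\kappa^{|\setu|}w_\setu^{\,t},\qquad
t\in\Big\{\frac2{1+\lambda},\,2-p\Big\},
\end{equation}
for any fixed $\kappa>0$. Then the constant $C$ in Theorem~\ref{thm:main} can be
chosen independently of $s$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:cbc}, we may take
$C_2=(2\sum_\setu\gamma_{2,\setu}^\lambda\varrho(\lambda)^{|\setu|})^{1/(2\lambda)}$.
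This sum and the sum defining $S^2$ both have the form
$\sum_\setu(\alpha^{|\setu|}w_\setu)^q$ with $\alpha>0$ independent of $s$, and
with $q=\lambda t$ and $q=2-t$, respectively. Since $\lambda>\frac12$ and
$p\le\frac23$, we have $q\ge p$ for either choice of $t$. Therefore
\[
\Big(\sum_\setu(\alpha^{|\setu|}w_\setu)^q\Big)^{p/q}
\le\sum_\setu(\alpha^{|\setu|}w_\setu)^p
\le\sum_{r=0}^\infty(r!)^{\beta p-1}\Big((2\alpha)^p\sum_{j=1}^\infty b_j^p\Big)^r,
\]
where we used $r!\sum_{|\setu|=r}\prod_{j\in\setu}b_j^p\le(\sum_jb_j^p)^r$. The
last series does not involve $s$, and it converges because $\beta p<1$. Hence $C_2$
and $S$ are bounded uniformly in $s$.
\end{proof}

\begin{remark}
The two exponents in~\eqref{eq:weights} are those of~\cite[Theorem~6.1]{KS}
and~\cite[Corollary~8.4]{KS}. The weights printed in the latter contain the factor
$\zeta(2p/(2-p))$, whose series diverges for $p\le\frac23$. As $\kappa$ is
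arbitrary, any positive number can take its place.
\end{remark}

\begin{remark}
With $\ell_0=0$, the estimator $\mathcal Q_{L,1}$ uses at most
$N=\frac32(L+1)2^L$ values of $f$, so its error is
$\mathcal O(N^{-1+\delta}\log^2N)$. The bound in~\cite[Theorem~8.2]{KS} contains a
term of order $2^{-2\delta_2\ell_0}$. It yields the rate of Theorem~\ref{thm:main}
only when $\ell_0$ is about $L/2$ or larger, which multiplies the cost by about
$2^{L/2}$.
\end{remark}

\begin{remark}
Choosing $m_0=\dots=m_J=m$ in Theorem~\ref{thm:general} bounds the error of the
full tensor product rule $Q^{(1)}_Jg(Z_m)$ by a multiple of
$2^{-\delta_1J}+C_2S\,2^{-\delta_2m}$. This also gives Theorem~7.3 and
Corollary~7.4 of~\cite{KS}.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

The sparse tensor rate follows from two properties of the Gaussian likelihood. As a
function of the parameter, it is the exponential of an element of a normed algebra,
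with norm bounded uniformly in $s$. As a function of the data, it is entire and has
positive real part near the real domain. The second property passes to every
average, which is why even the coarsest inner rule needs no special treatment.

Like the theorem of~\cite{KS}, our result concerns fixed $k$, $K$, and $\Gamma$,
and we have not tried to optimize the dependence on them. In particular, the
prefactor in Lemma~\ref{lem:param} is exponential in $1/\mu_{\min}$, so the
explicit bound in~\cite[Lemma~5.3]{KS} remains of interest for small noise.

\appendix
\section{Integrands of finite smoothness}\label{sec:general}

On the way to their main result, Kaarnioja and Schillings state a bound for
integrands that need not be holomorphic. We derive it here
from~\eqref{eq:telescope}, with a Lipschitz estimate in the Sobolev space
$\mathcal H:=H^k(Y)$ in place of Lemma~\ref{lem:holo}.

In this appendix, $f\colon\Theta_s\times Y\to\mathbb R$ is any continuous function
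with $f(\bstheta,\cdot)\in\mathcal H$ and
\begin{equation}\label{eq:abstract}
f\ge c>0,\qquad
\big\|\bstheta\mapsto\langle h,f(\bstheta,\cdot)\rangle_{\mathcal H}\big\|_\Win
\le C_f\|h\|_{\mathcal H}\quad\text{for all }h\in\mathcal H.
\end{equation}
Up to rescaling the cubes, these are conditions (A2.3) and (A2.4) of~\cite{KS}. We
define $Z$, $Z_m$, $\mathcal I_K$, and $\mathcal Q_{L,\sigma}$ as before. The
letter $C$ denotes constants that are independent of the levels and of $\ell_0$,
but may now depend on $s$.

\begin{lemma}\label{lem:lip}
For $M>0$, the map $\psi\mapsto g(\psi)$ is Lipschitz from the convex set
$\mathcal D_M:=\{\psi\in\mathcal H:\psi\ge c,\ \|\psi\|_{\mathcal H}\le M\}$ into
$\Wout$.
\end{lemma}

\begin{proof}
For $\setv\subseteq\{1:k\}$, the Sobolev embedding theorem gives
$\|\partial_\setv\psi\|_{L^{2k/|\setv|}}\le C\|\psi\|_{\mathcal H}$, where the
exponent is $\infty$ if $\setv=\varnothing$. Let $\psi_0,\psi_1\in\mathcal D_M$,
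$h:=\psi_1-\psi_0$, and $\psi_t:=\psi_0+th$, so that
$g(\psi_1)-g(\psi_0)=\int_0^1g'(\psi_t)h\rd t$. By the product and chain rules,
$\partial_\setu(g'(\psi_t)h)$ is a finite sum of terms
\[
g^{(j+1)}(\psi_t)\,\partial_{\setv_0}h\,
\partial_{\setv_1}\psi_t\cdots\partial_{\setv_j}\psi_t
\]
with disjoint $\setv_0,\dots,\setv_j\subseteq\setu$. The first factor is bounded
because $c\le\psi_t\le CM$. Since $\sum_i|\setv_i|/(2k)\le\frac12$, H\"older's
inequality bounds the $L^2$ norm of each term by $C\|h\|_{\mathcal H}$. The same
estimates justify the differentiation, by density of smooth functions in
$\mathcal H$. Now use~\eqref{eq:norm}. The choice $\psi_0\equiv c$ shows that
$g(\psi_1)$ itself belongs to $\Wout$.
\end{proof}

Let $e_m:=\sup\{|(I^{(2)}-Q^{(2)}_m)F|:\|F\|_\Win\le1\}$ be the worst-case error
for a given shift. The bound of Lemma~\ref{lem:cbc} holds for the shift-averaged
worst-case error~\cite[Section~5]{DKS}, so CBC rules satisfy
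\begin{equation}\label{eq:wce}
\|e_m\|_\sh\le C_22^{-\delta_2m}.
\end{equation}
For other lattice rules, \eqref{eq:Q2} implies this up to a logarithmic factor.

\begin{lemma}\label{lem:wce}
If~\eqref{eq:Q2} holds, then $\|e_m\|_\sh\le C(m+1)^s2^{-\delta_2m}$.
\end{lemma}

\begin{proof}
Let $\Lambda:=\{\bsh\in\mathbb Z^s\setminus\{\mathbf 0\}:
\bsh\cdot\boldsymbol a\equiv0\bmod2^m\}$, where $\boldsymbol a$ generates
$Q^{(2)}_m$. Parseval's identity in the shift gives
\[
\|(I^{(2)}-Q^{(2)}_m)F\|_\sh^2=\sum_{\bsh\in\Lambda}|\widehat F(\bsh)|^2.
\]
Let $r(\bsh)$ be the squared norm of the functional $F\mapsto\widehat F(\bsh)$ on
the complex space $\Win$. Then $r(\bsh)\le C_2^22^{-2\delta_2m}$ on $\Lambda$
by~\eqref{eq:Q2}, and summing the identity over an orthonormal basis gives
$\|e_m\|_\sh^2=\sum_{\bsh\in\Lambda}r(\bsh)$. The space has the reproducing kernel
\[
\sum_\setu\gamma_{2,\setu}\prod_{j\in\setu}
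\big(\tfrac12B_2(|x_j-x_j'|)+B_1(x_j)B_1(x_j')\big),
\]
where $B_1,B_2$ are Bernoulli polynomials~\cite{DKS}. Taking Fourier coefficients
in both arguments, we find
$r(\bsh)=\gamma_{2,\setu}\prod_{j\in\setu}(2\pi^2h_j^2)^{-1}$ with
$\setu=\{j:h_j\ne0\}$. So $r(\bsh)$ is comparable to $\bar h^{-2}$, where
$\bar h:=\prod_j\max\{1,|h_j|\}$. Consequently
$\rho:=\min_{\bsh\in\Lambda}\bar h$ satisfies $2^{\delta_2m}/C\le\rho\le2^m$. The
claim follows from the classical estimate
$\sum_{\bsh\in\Lambda}\bar h^{-2}\le C_s\,\rho^{-2}(1+\log\rho)^{s-1}$, which is
valid for every lattice rule with $C_s$ depending only on
$s$~\cite[Chapter~5]{Nie}.
\end{proof}

\begin{theorem}\label{thm:abstract}
Let~\eqref{eq:abstract} and~\eqref{eq:Q1}--\eqref{eq:Q2} hold, let $J$ be as
in~\eqref{eq:levels}, and put
$T_L:=\sum_{\ell=0}^J2^{-\delta_1\ell-\delta_2(\sigma L-\sigma^2\ell)}$. Then
\[
\|\mathcal I_K-\mathcal Q_{L,\sigma}\|_\sh\le
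C_12^{-\delta_1J}\|g(Z)\|_\Wout+C\,T_L+C\,2^{-2\delta_2\ell_0}.
\]
If~\eqref{eq:wce} holds, the last term can be omitted.
\end{theorem}

\begin{proof}
Point evaluations are uniformly bounded on $\Win$. By~\eqref{eq:abstract} and
duality, all $f(\bstheta,\cdot)$ therefore lie in one set $\mathcal D_M$, and so do
their averages $Z$ and $Z_m$. Duality also gives
$\|Z-Z_m\|_{\mathcal H}\le C_fe_m$. We apply~\eqref{eq:Q1}
to~\eqref{eq:telescope} with the inner shifts held fixed and use
Lemma~\ref{lem:lip} to obtain
\[
\|\mathcal I_K-\mathcal Q_{L,\sigma}\|_\sh\le
C_12^{-\delta_1J}\|g(Z)\|_\Wout
+C\sum_{\ell=0}^J2^{-\delta_1\ell}\|e_{m_\ell}\|_\sh.
\]
Under~\eqref{eq:wce}, the sum is at most $CT_L$. In general, Lemma~\ref{lem:wce}
and the inequality $xy\le x^2+y^2$ bound it by
\[
C\big(\ell_0^s+(L+1)^s\big)2^{-\delta_2\ell_0}T_L
\le C\big(T_L+(L+1)^{2s}T_L^2+2^{-2\delta_2\ell_0}\big).
\]
Here $(L+1)^{2s}T_L$ is bounded, because
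$T_L\le(J+1)2^{-L\min\{\delta_1/\sigma,\,\delta_2\sigma\}}$.
\end{proof}

Evaluating the geometric sum $T_L$ gives the two cases of~\cite[Theorem~8.2]{KS},
whose final term is at least a constant multiple of $2^{-2\delta_2\ell_0}$.

\end{document}
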